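# The Deterministic Cost of Repairing a One-Sided Active Set Estimate in Linearly Constrained Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimate of the active set usually contains a few mistakes. We ask how many equality constrained subproblems must be solved to remove them. We consider a convex program with affine constraints, $m$ of them inequalities, and an estimate with at most $k$ errors, either all false positives or all false negatives. In a subproblem, each inequality is enforced as an equation, ignored, or replaced by a weighted square. For quadratic or coercive objectives, we show that $\min\{(mk)^{1/3},m^{1/2}\}$ subproblems suffice, up to factors logarithmic in $m$ and in the range of the optimal slacks and multipliers. No nondegeneracy assumption and no point near the solution are needed. For linear and convex quadratic programs each subproblem is a linear system, so the count falls below the square-root bound of interior-point methods when $k$ is much smaller than $m^{1/2}$. We also prove that, for general convex objectives, every deterministic method needs a constant multiple of $\min\{(mk)^{1/3},m^{1/2}\}$ subproblems in the worst case.

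**Keywords** active constraint identification · convex programming · warm start · oracle complexity

**Mathematics Subject Classification** 90C25 · 90C51 · 90C60

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad h(x)=0,\quad c(x)\le 0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex, $h$ and $c$ are affine, and $c$ has $m$ components.

If the active set $\mathcal A^*$ at a solution is known, the inequalities can be replaced by equations. Oberlin and Wright [17] developed several schemes for estimating $\mathcal A^*$ and compared them by counting false positives and false negatives. They closed by asking how an algorithm should use such estimates, and whether incomplete knowledge of $\mathcal A^*$ might be enough. We give a quantitative answer for (1).

We treat estimates that err in one direction only. Such estimates arise naturally. For example, near a solution and with a small trust region, the linear programming test analyzed in [17] yields no false positives. Our unit of work is the equality constrained subproblem

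$$\min_x\ f(x)+\sum_{i\notin\mathcal W}\Big(t_ic_i(x)+\tfrac12d_ic_i(x)^2\Big)\quad\text{subject to}\quad h(x)=0,\quad c_i(x)=t_i\ \ (i\in\mathcal W), \tag{2}$$

where the algorithm chooses the index set $\mathcal W$ and the vectors $t$ and $d\ge0$. When $f$ is linear or quadratic, (2) is a single linear system. It then includes both the working-set step of an active-set method and the Newton step of a feasible interior-point method.

Suppose that the estimate has at most $k$ errors, all of one kind. Let $L$ be the logarithm of $3m$ times the ratio of the largest optimal slack or multiplier to the smallest one that we wish to detect. We prove two results.

- If $f$ is quadratic or coercive, the estimate can be repaired with
$$O\big(\min\{(mk)^{1/3},m^{1/2}\}\,L\log 2L\big)$$
subproblems, and $O(m)$ further operations per subproblem (Theorem 2).
- Every deterministic method that accesses $f$ only through (2) needs $\Omega(\min\{(mk)^{1/3},m^{1/2}\})$ subproblems. This holds even for nondegenerate bound constrained problems with coercive objectives and $L=O(\log m)$ (Theorem 3).

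The worst-case cost is thus determined up to logarithmic factors for every $k\ge1$. One error already costs about $m^{1/3}$ subproblems, and the estimate loses its worst-case value at about $m^{1/2}$ errors. The objectives in the lower bound are not quadratic, so for linear and quadratic programs we claim only the upper bound.

### 1.1 Assumptions and Background

We assume that (1) has a solution $x^*$, and we set $\mathcal A^*=\{i\mid c_i(x^*)=0\}$. Because the constraints are affine, there is a multiplier $\lambda^*\ge0$ such that

$$(\lambda^*)^Tc(x^*)=0,\qquad f(x)+(\lambda^*)^Tc(x)\ge f(x^*)\quad\text{whenever }h(x)=0; \tag{3}$$

see [20, Theorem 28.2]. Neither $x^*$ nor $\lambda^*$ has to be unique.

An index set $\mathcal A$ is a *one-sided estimate with at most $k$ errors* if one of $\mathcal A$ and $\mathcal A^*$ contains the other and they differ in at most $k$ indices. We are given $\mathcal A$, an integer $k\ge1$, and numbers $R\ge\gamma>0$ with $\|c(x^*)\|_\infty\le R$ and $\|\lambda^*\|_\infty\le R$. We put $L=\log(3mR/\gamma)$.

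An index set is *$\gamma$-correct* if it contains every $i$ with $\lambda_i^*\ge\gamma$ and no $i$ with $c_i(x^*)\le-\gamma$. If $\lambda_i^*-c_i(x^*)\ge\gamma$ for all $i$, the only such set is $\mathcal A^*$.

Solving (2) returns a minimizer $x$ together with $f(x)$ and $c(x)$. All arithmetic is exact.

We write $e$ for the vector of ones and $e_i$ for a coordinate vector. Products, quotients, minima and positive parts $(\cdot)_+$ of vectors are taken componentwise. For $w>0$ we set $\langle p,q\rangle_w=\sum_iw_ip_iq_i$, with associated norm $\|\cdot\|_w$. A norm without a subscript is Euclidean. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.2 Related Work

Most identification theorems are local. Facchinei, Fischer, and Kanzow [9] recover $\mathcal A^*$ from a primal-dual point near the solution, and Oberlin and Wright [17] do so from a primal point. Curtis, Robinson, and Zebiane [6] extend the latter results to noisy data. Díaz et al. [7] study identification for degenerate primal-dual problems, and Cartis and Yan [2] study it within interior-point methods. We use no numerical approximation to the solution, only an index set.

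The primal-dual active-set method [10] repairs a guess by exchanging all indices that have the wrong sign. It is often very fast [21], but does not converge on every convex quadratic program.

Path-following methods solve linear and convex quadratic programs with $O(m^{1/2})$ linear systems per digit of accuracy [15, 19]. The warm starts of Yildirim and Wright [24] reduce the number of digits required and retain the factor $m^{1/2}$. For linear programs, Lee and Sidford [12] replace $m$ by the rank of the constraint matrix, up to logarithmic factors. Their bound is better than ours when the rank is well below $(mk)^{2/3}$.

The closest upper bound that we know is due to Vladu [23], who obtains $O(m^{1/3})$ iterations per digit for nonnegatively constrained quadratic programs whose Hessian is an M-matrix. We impose no structure on the data and use the estimate instead. The lower bound of Todd and Ye [22] concerns a class of interior-point methods, whereas ours applies to any deterministic sequence of subproblems (2).

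Our procedure borrows affine scaling [8], momentum [18], null steps [11], and a moving objective level [19]. Raising the weights of fast-moving coordinates goes back to Christiano et al. [3], where a cube root also appears, and to Mądry [14]. Charging the growth of weights to $k$ unknown indices is Clarkson's idea [4]. The lower bound uses a resisting oracle [16], Lewis weights [5, 13], and rounding to a vertex of a polytope as in [1].

### 1.3 Organization of the Paper

Section 2 analyzes a procedure for minimizing a convex function over the nonnegative orthant when a sparse solution exists. Section 3 applies it to both kinds of one-sided estimate. Section 4 proves the lower bound, and Section 5 lists open questions.

## 2 Minimization with a Sparse Solution

Let $F:\mathbb R^m\to\mathbb R$ be convex, and let $k$ be a real number with $1\le k\le m^{1/2}$. Let $y^*\in[0,1]^m$ be an unknown point with support $S$. We assume that $|S|\le k$, except that $S$ may be arbitrary when $k=m^{1/2}$.

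We fix the constants

$$\omega=10^9,\qquad \beta=1/1500,\qquad \theta=\beta/200,\qquad \Lambda=400/(\beta\theta),$$

which we have not tried to optimize, and define

$$M=\omega m,\qquad \rho=(Mk)^{-1/3},\qquad \alpha=\theta\rho,\qquad \eta=k\rho^2,\qquad r=\rho M^{1/2}.$$

These parameters satisfy

$$k\rho\le10^{-3},\qquad r^2=1/(k\rho),\qquad 1\le r\le1/\rho,\qquad \eta M=1/\rho,\qquad \eta M^{1/2}=1/r. \tag{4}$$

We are given an integer $N\ge\alpha^{-1}\log 3m$ and numbers $\Delta$ and $\delta$, with $0<\delta\le\Delta/(16N+2)$, such that

$$F(e)-F(y^*)\le\Delta,\qquad F(y)\ge F(y^*)-\delta\quad\text{for all }y\ge0. \tag{5}$$

### 2.1 An Inertial Affine-Scaling Procedure

The procedure maintains an accepted point $\hat y$, a scaling vector $b$ close to $\hat y$, weights $w$, a momentum vector $\pi\ge0$, and a scalar $\bar\tau>0$. We always write $u=\pi-\alpha e$. Primes denote values after an iteration. Initially,

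$$\hat y=b=e,\qquad w=\omega e,\qquad \pi=\alpha e,\qquad \bar\tau=\alpha\Delta.$$

Each iteration computes a trial point and then takes either a null step or a serious step.

**Trial point.** For $\tau>0$, let

$$y(\tau)=\arg\min_{y\in\mathbb R^m}\ F(y)+\tfrac\tau2\|y/b-e-u\|_w^2,\qquad v(\tau)=e+u-y(\tau)/b. \tag{6}$$

If $\|v(\bar\tau)\|_w\le1$, take $\tau=\bar\tau$. Otherwise take any $\tau=2^j\bar\tau$, $j\ge1$, with $\|v(\tau)\|_w\le1<\|v(\tau/2)\|_w$. Such a value exists because $v(\tau)\to0$ as $\tau\to\infty$. Put $y=y(\tau)$, $v=v(\tau)$, and

$$D=\bar\tau+F(\hat y)-F(y).$$

**Null step.** If $D<\tau/32$, set $\pi'=(\pi-v)_+$ and change nothing else.

**Serious step.** If $D\ge\tau/32$, put $\bar\pi=\min(\pi,e)$ and $g=e+\bar\pi/4$, and set

$$\hat y'=y,\qquad b'=b\Big(u+\frac e{e+v}\Big),\qquad w'=\max\{\omega e,\ (1-\rho)gw\},$$

$$\bar\tau'=(1-2\alpha)\bar\tau+\alpha(D+2\delta).$$

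Let $\tilde\pi=\big(\pi-v/(e+v)\big)_+$. Define $\hat\pi_i=\tilde\pi_i/g_i$ if $\pi_i\le1$, and $\hat\pi_i=0$ otherwise. Finally, set

$$u'=\kappa\,(\hat\pi+\eta e-\alpha e),\qquad \pi'=u'+\alpha e,$$

where $\kappa$ is the largest number in $(0,1]$ for which $\|u'\|_{w'}\le r$.

The procedure stops after $8N$ serious steps. It returns the average $\bar y$ of the points accepted in the last $7N$ of them.

The term $\eta e$ adds a little momentum to every coordinate. We will see that convexity protects a weighted sum of the momentum on $S$ against the corrections $v$, which keeps $b$ from becoming too small on $S$. Part of this sum is lost when a coordinate of $S$ grows quickly. The weights limit how often that can happen, and this is the only place where sparsity is used.

### 2.2 Counting Null Steps

For each iteration, we define

$$\pi^\circ=(\pi-v)_+,\qquad z=(v-\pi)_+,\qquad G=F(y)-F(y^*),$$

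so that $\pi^\circ=\pi-v+z$. When $z_i>0$, we have $\pi^\circ_i=0$ and $u_i-v_i=-\alpha-z_i$. Hence

$$\|\pi^\circ-\alpha e\|_w^2\le\|u-v\|_w^2-2\alpha w^Tz. \tag{7}$$

The optimality condition for (6) is

$$s:=\tau wv/b\in\partial F(y). \tag{8}$$

**Lemma 1** *At the start of every iteration, we have $b>0$, $\pi\ge0$, $w\ge\omega e$, $\bar\tau\ge\delta$, and*

$$\|u\|_w\le r,\qquad e^Tw\le2M,\qquad w^T\pi\le2\rho M,\qquad \|e-\hat y/b\|_w\le1/8.$$

*The trial point satisfies $\|v\|_\infty\le1/10$, $y\ge b/2$, and*

$$\|u-v\|_w^2\le\|u\|_w^2+\frac{2(F(\hat y)-F(y))}\tau-\|v\|_w^2+\frac{\|v\|_w}4. \tag{9}$$

*A null step decreases $\|u\|_w^2$ by at least $1/16+2\alpha w^Tz$.*

*Proof.* The first set of claims holds initially. Suppose that it holds at the start of some iteration. Then $|v_i|\le\omega^{-1/2}\le1/10$, and $y=b(e+u-v)\ge b/2$ because $u\ge-\alpha e$. By (8),

$$F(y)-F(\hat y)\le\tau\langle v,\ u-v+e-\hat y/b\rangle_w\le\tau\big(\langle v,u\rangle_w-\|v\|_w^2+\|v\|_w/8\big),$$

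which gives (9).

Consider a null step. If $\tau=\bar\tau$, then (9) gives $\|u-v\|_w^2\le\|u\|_w^2-1$. If $\tau>\bar\tau$, let $\check v=v(\tau/2)$. Monotonicity of $\partial F$ gives $\langle v-\check v/2,\check v-v\rangle_w\ge0$, and therefore

$$(\|\check v\|_w-\|v\|_w)(\|\check v\|_w-2\|v\|_w)\le0.$$

It follows that $\|v\|_w\ge1/2$, and (9) gives $\|u-v\|_w^2\le\|u\|_w^2+1/16-1/8$. In both cases, (7) yields the asserted decrease. In particular, $\|u'\|_w\le r$.

Consider a serious step. The bounds on $b'$, $\pi'$, $w'$, $\bar\tau'$ and $u'$ follow from their definitions. Moreover,

$$e^Tw'\le(1-\rho)(e^Tw+w^T\pi/4)+\rho M\le2M.$$

The components of $e-y/b'$ are $v_i^2/(1+u_i(1+v_i))$. Since $w'\le gw\le5w/4$, we obtain

$$\|e-y/b'\|_{w'}\le\frac{(5/4)^{1/2}}{10(1-1.1\alpha)}\le\frac18.$$

After either kind of step, $(w')^T\pi'\le r(2M)^{1/2}+2\alpha M\le2\rho M$. □

Lemma 1 shows that each run of null steps is finite. From now on we fix an integer $J$ with $N\le J\le8N$. Sums and counts refer to the iterations up to and including the $J$th serious step. Note that $\alpha J\ge1$.

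We measure progress by

$$\Xi=2\big(F(\hat y)-F(y^*)\big)+\bar\tau/\alpha.$$

Initially $\Xi\le3\Delta$, and a serious step gives

$$\Xi'=\Xi-D+2\delta. \tag{10}$$

Since $D>0$ at serious steps, (5) and (10) show that throughout the run,

$$F(\hat y)-F(y^*)\le2\Delta,\qquad\bar\tau\le4\alpha\Delta. \tag{11}$$

**Lemma 2** *If $J_0$ is the number of null steps, then*

$$\frac{J_0}{16}+2\alpha\sum_{\rm all}w^Tz+r^2\sum_{\rm serious}(1-\kappa)\le41J.$$

*Proof.* A serious step has $\bar\tau'\ge\bar\tau(1-2\alpha)(1+\alpha D/\bar\tau)$. By (11),

$$\sum_{\rm serious}\log(1+\alpha D/\bar\tau)\le\log4+3\alpha J\le5\alpha J.$$

Because $\log(1+t)\ge\min(t,1)/2$ for $t\ge0$, it follows that

$$\sum_{\rm serious}\min(D/\bar\tau,\ 1/\alpha)\le10J. \tag{12}$$

Fix a serious step. By (9) and the bound $\|u-v\|_w^2\le\|u\|_w^2+2r+1$, we have

$$\|u-v\|_w^2\le\|u\|_w^2+2\min(D/\bar\tau,\ 1/\alpha)+1. \tag{13}$$

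Next, $\pi_i^\circ\le\tilde\pi_i\le\pi_i^\circ+2v_i^2$. For $\pi_i\le1$, this gives

$$g_i(\hat\pi_i-\alpha)^2\le(\tilde\pi_i-\alpha)^2+(g_i-1)\alpha^2\le(\pi_i^\circ-\alpha)^2+5v_i^2+\alpha^2\pi_i/4.$$

The outer inequality also holds for $\pi_i>1$, where $\hat\pi_i=0$ and $\pi_i^\circ\ge0.9$. Multiplying by $w_i$ and summing, we obtain

$$\|\hat\pi-\alpha e\|_{w'}^2\le\|\pi^\circ-\alpha e\|_w^2+6. \tag{14}$$

The right side is at most $(r+1)^2+6\le16r^2$, while $\|\eta e\|_{w'}\le\sqrt2/r$ by (4). Adding $\eta e$ therefore increases the squared norm by at most $14$. Multiplication by $\kappa$ then decreases it by $r^2(\kappa^{-2}-1)\ge r^2(1-\kappa)$. Together with (7), (13) and (14), this shows that

$$\|u'\|_{w'}^2+2\alpha w^Tz+r^2(1-\kappa)\le\|u\|_w^2+2\min(D/\bar\tau,\ 1/\alpha)+21.$$

We add these inequalities to the decreases at null steps. The result follows from (12), since $u=0$ initially. □

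### 2.3 Counting Centered Steps

Let $\xi=\max_{i\in S}\min(\pi_i,1)$, with $\xi=0$ if $S$ is empty.

**Lemma 3** *We have $\sum_{\rm serious}\xi\le15k\rho J$.*

*Proof.* If $k=m^{1/2}$, then $\pi_i\le\alpha+r\omega^{-1/2}\le2k\rho$ for every $i$, and the claim follows.

Otherwise $|S|\le k$. Each $w_i$ starts at $\omega$, never exceeds $2m\omega$, and is multiplied by at least $(1-\rho)g_i$ at a serious step. Since $\log g_i\ge\bar\pi_i/5$, we have

$$\sum_{\rm serious}\bar\pi_i\le5(\log2m+2\rho J)\le15\rho J.$$

Summing over $i\in S$ completes the proof. □

The following quantities depend on $y^*$ and are used only in the analysis:

$$a=wy^*/b,\qquad\Gamma=\Lambda M+e^Ta,\qquad B=a^T\pi+2\rho M-w^T\pi.$$

By Lemma 1, $a^T\pi\le B\le a^T\pi+2\rho M$. We call a serious step *centered* if

$$e^Ta\le\Lambda M\qquad\text{and}\qquad G\le\Lambda\tau/\rho. \tag{15}$$

**Lemma 4** *There are numbers $H\ge0$, one for each iteration, and $\epsilon\in[0,1]$, one for each serious step, with*

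$$\sum H\le400J/\alpha,\qquad\sum\epsilon\le87k\rho J,$$

*and with the following properties. A null step has $\Gamma'=\Gamma$ and $B'\ge B-H$. A serious step has*

$$\Gamma'\le(1+2\alpha)\Gamma-a^T\bar\pi/4, \tag{16}$$

$$B'\ge(1-\epsilon)(B+P-H),\qquad\text{where }P=\eta\,e^Ta/2+G_+/\tau. \tag{17}$$

*Proof.* By (8), $s^Ty^*\le s^Ty-G$. Here $s^Ty^*=\tau a^Tv$ and $s^Ty=\tau\langle v,e+u-v\rangle_w\le\tau(w^Tv+r)$. Since $G\ge-\delta\ge-\tau$, we obtain

$$a^Tv\le w^Tv+r+1-G_+/\tau. \tag{18}$$

Put $B^\circ=a^T\pi^\circ+2\rho M-w^T\pi^\circ$. Then (18) gives

$$B^\circ=B+(a-w)^T(z-v)\ge B+G_+/\tau-(r+1+w^Tz). \tag{19}$$

For a null step, we can therefore take $H=r+1+w^Tz$.

For a serious step,

$$a_i'=a_i\,\frac{w_i'}{w_i}\,\frac{1+v_i}{1+u_i(1+v_i)}. \tag{20}$$

The last denominator lies between $1+0.9\bar\pi_i-1.1\alpha$ and $1+1.1\pi_i$. Using $w_i'/w_i\le g_i$, we find that

$$a_i'\le a_i(1+v_i)(1-\bar\pi_i/3)(1+1.2\alpha)\le a_i(1+v_i-\bar\pi_i/4+2\alpha).$$

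By (18) and (4),

$$a^Tv\le(2M)^{1/2}+r+1\le4\rho M\le2\alpha\Lambda M.$$

These two bounds prove (16).

Define $\epsilon=\min\{1,\ (1-\kappa)+\rho+3\xi\}$. Lemmas 2 and 3 give $\sum\epsilon\le(41+1+45)k\rho J$. We claim that

$$(a')^T\pi'\ge(1-\epsilon)\big(a^T\pi^\circ+\eta\,e^Ta/2\big). \tag{21}$$

This is trivial if $\epsilon=1$. Otherwise, $\pi_i\le\xi<1$ for all $i\in S$. The identity

$$\pi_i(1+v_i)-v_i=(1-\pi_i)(\pi_i-v_i)+\pi_i^2$$

then shows that $(1+v_i)\tilde\pi_i\ge(1-\pi_i)\pi_i^\circ$. By (20) and $w_i'/w_i\ge(1-\rho)g_i$,

$$a_i'(\hat\pi_i+\eta)\ge\frac{(1-\rho)(1-\pi_i)}{1+1.1\pi_i}\;a_i(\pi_i^\circ+\eta/2)\qquad(i\in S).$$

Since $a$ vanishes outside $S$ and $\pi'\ge\kappa(\hat\pi+\eta e)$, inequality (21) follows.

We also have $w'\hat\pi\le w\tilde\pi\le w(\pi^\circ+2v^2)$, so that

$$(w')^T\pi'\le w^T\pi^\circ+2+2/\rho+2(1-\kappa)\rho M. \tag{22}$$

The term $2\rho M-(w')^T\pi'$ of $B'$ is nonnegative, so multiplying it by $1-\epsilon$ cannot increase it. Hence (19), (21) and (22) give (17), with

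$$H=r+3+w^Tz+2/\rho+2(1-\kappa)\rho M.$$

By Lemma 2 there are at most $657J$ iterations. The same lemma and (4) yield $\sum H\le1400J/\rho+21J/\alpha\le400J/\alpha$. □

**Lemma 5** *At least $J/4$ of the first $J$ serious steps are centered.*

*Proof.* Let $\phi=\min\{1,\ B/(\beta\rho\Gamma)\}\in[0,1]$. A serious step that is not centered belongs to at least one of three classes. We show that each class has at most $J/4$ members.

*Steps with $\xi=1$.* By Lemma 3 and (4), there are at most $15k\rho J\le J/4$ of these.

*Steps with $\xi<1$ and $\phi>1/2$.* For such a step,

$$a^T\bar\pi=a^T\pi\ge\beta\rho\Gamma/2-2\rho M\ge\beta\rho\Gamma/4.$$

By (16), $\Gamma'\le(1+2\alpha-\beta\rho/16)\Gamma$. Every other serious step has $\Gamma'\le(1+2\alpha)\Gamma$. Initially $\Gamma\le2\Lambda M$, and always $\Gamma\ge\Lambda M$. The number $J_1$ of steps in this class therefore satisfies $J_1\beta\rho/16\le2\alpha J+\log2\le3\alpha J$. Thus $J_1\le48\theta J/\beta\le J/4$.

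*Steps that are not centered and have $\phi\le1/2$.* Because $\Gamma\ge\Lambda M$, Lemma 4 implies that $\phi'\ge\phi-H/(\beta\rho\Lambda M)$ at a null step. At a serious step, it implies that

$$\phi'\ge\min\Big\{1,\ \phi+\frac P{\beta\rho\Gamma}\Big\}-\frac H{\beta\rho\Lambda M}-\epsilon-2\alpha.$$

If the step is not centered, then $P\ge\eta\Gamma/4$. Indeed, either $e^Ta>\Lambda M$, so that $e^Ta>\Gamma/2$, or else $\Gamma\le2\Lambda M$ and $G/\tau>\Lambda/\rho=\eta\Lambda M$.

Since $k\rho/(4\beta)\le1/2$, the minimum above is at least $\phi+k\rho/(4\beta)$ for each step in this class. If there are $J_2$ such steps, summation over all iterations gives

$$\frac{k\rho}{4\beta}J_2\le1+\frac{400J}{\alpha\beta\rho\Lambda M}+87k\rho J+2\alpha J\le90k\rho J,$$

where the fraction in the middle equals $k\rho J$. Hence $J_2\le360\beta J\le J/4$. □

**Theorem 1** *There is an absolute constant $c_1>0$ such that, under the assumptions at the start of this section, the procedure stops after $O(N)$ iterations with*

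$$\bar y\ge\frac{y^*}{14\Lambda m},\qquad F(\bar y)-F(y^*)\le2\Delta\exp(-c_1\rho N)+8N\delta.$$

*Proof.* Lemma 2 bounds the number of iterations.

At a centered step, $\omega y_i^*/b_i\le\Lambda M$ for every $i$, so $y\ge b/2\ge y^*/(2\Lambda m)$. By Lemma 5 with $J=8N$, at least $N$ of the last $7N$ serious steps are centered. All accepted points are positive, and the bound on $\bar y$ follows.

At a centered step, (15) and $\bar\tau\le\tau\le32D$ give

$$\Xi'\le2G+\bar\tau/\alpha+D+2\delta\le CD/\rho+2\delta$$

for an absolute constant $C$. Let $X_j$ be the value of $\Xi$ after $j$ serious steps, minus $2j\delta$. By (10), $X_j=X_{j-1}-D$. At a centered step we thus have $X_j\le C(X_{j-1}-X_j)/\rho$, that is, $X_j\le X_{j-1}/(1+\rho/C)$.

By Lemma 5 with $J=N$, we have $X_j\le3\Delta(1+\rho/C)^{-N/4}$ for all $j\ge N$. Since $2(F(\hat y)-F(y^*))\le\Xi$, each point in the average satisfies the asserted bound on $F$. By convexity, so does $\bar y$. □

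## 3 Identification from a One-Sided Estimate

If $\mathcal A$ has only false positives, the optimal slacks of its constraints form a sparse vector. If it has only false negatives, the optimal multipliers of the omitted constraints form a sparse vector. Theorem 1 applies to both.

**Theorem 2** *Suppose that $f$ is convex and either coercive or a polynomial of degree at most two, that $h$ and $c$ are affine, and that the assumptions of Subsection 1.1 hold. From a one-sided estimate with at most $k$ errors, a $\gamma$-correct set can be computed deterministically by solving*

$$O\big(\min\{(mk)^{1/3},m^{1/2}\}\,L\log2L\big)$$

*subproblems (2), with $O(m)$ further operations per subproblem.*

*Proof.* Replacing $c$ by $c/R$, $f$ by $f/R^2$ and $\gamma$ by $\gamma/R$, we may assume that $R=1$. We are told which kind of error $\mathcal A$ has as part of the estimate.

*Reduction.* If $\mathcal A\supset\mathcal A^*$, define

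$$\Phi(y)=\inf\{f(x)\mid h(x)=0,\ c_{\mathcal A}(x)=-y\},\qquad y^*=-c_{\mathcal A}(x^*),\qquad s^*=\lambda^*_{\mathcal A}.$$

If $\mathcal A\subset\mathcal A^*$, let $\mathcal I$ be the complement of $\mathcal A$ and define

$$\Phi(y)=\sup\{-f(x)-y^Tc_{\mathcal I}(x)\mid h(x)=0,\ c_{\mathcal A}(x)=0\},\qquad y^*=\lambda_{\mathcal I}^*,\qquad s^*=-c_{\mathcal I}(x^*).$$

In both cases, $\Phi$ is convex and $y^*$ has at most $k$ nonzero components. All components of $y^*$ and $s^*$ lie in $[0,1]$, and $(s^*)^Ty^*=0$. By (3), $\Phi(y^*)$ is finite and

$$\Phi(y)\ge\Phi(y^*)+(s^*)^Ty\quad\text{for all }y. \tag{23}$$

The claimed bound increases with $m$, so we may now let $m$ denote the dimension of $y$. We also replace $k$ by $\min(k,m^{1/2})$.

For any $p$ and any $d>0$, one subproblem (2) yields the minimizer of $\Phi(y)+\frac12\|y-p\|_d^2$ and the value of $\Phi$ there.

- In the first case, minimize $f+\frac12\|c_{\mathcal A}+p\|_d^2$ subject to $h=0$. Then $y=-c_{\mathcal A}(x)$ and $\Phi(y)=f(x)$.
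- In the second case, minimize $f+p^Tc_{\mathcal I}+\frac12\|c_{\mathcal I}\|_{e/d}^2$ subject to $h=0$ and $c_{\mathcal A}=0$. Put $y=p+c_{\mathcal I}(x)/d$. Then $x$ attains the supremum defining $\Phi(y)$, so $-d(y-p)=-c_{\mathcal I}(x)\in\partial\Phi(y)$, as required.

These subproblems are bounded below by (3). They have solutions because $f$ is coercive or quadratic.

*Smoothing.* Put $N=\lceil CL/\rho\rceil$ and $\sigma=\exp(-c_1\rho N/2)$. Since $1/\rho\le10^3m^{1/2}$, a sufficiently large absolute constant $C$ ensures that

$$N\ge\alpha^{-1}\log3m,\qquad22Nm\sigma<\gamma^2/(14\Lambda m). \tag{24}$$

Moreover, $\log(1/\sigma)=O(L)$. Define the finite convex function

$$F(y)=\sigma e^Ty+\min_q\Big\{\Phi(q)+\frac{\|y-q\|^2}{2\sigma}\Big\}.$$

Eliminating $y$ from (6) leaves $\Phi(q)$ plus a diagonal quadratic with positive weights. Thus one subproblem (2) supplies both $y(\tau)$ and $F(y(\tau))$. One more supplies $F(e)$.

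By (23), and by taking $q=y^*$ for the upper bounds, we have

$$F(y)-F(y^*)\ge(s^*+\sigma e)^Ty-2m\sigma,\qquad F(e)-F(y^*)\le2m/\sigma. \tag{25}$$

In view of (24), the assumptions of Section 2 hold with $\delta=2m\sigma$ and $\Delta=2m/\sigma$.

*Threshold test.* Let $t=\gamma/(14\Lambda m)$. Theorem 1, (24) and (25) give

$$\bar y\ge ty^*/\gamma,\qquad(s^*)^T\bar y\le22Nm\sigma<\gamma t.$$

Hence $y_i^*\ge\gamma$ implies $\bar y_i\ge t$, while $s_i^*\ge\gamma$ implies $\bar y_i<t$. A $\gamma$-correct set is therefore $\{i\in\mathcal A\mid\bar y_i<t\}$ in the first case, and $\mathcal A\cup\{i\in\mathcal I\mid\bar y_i\ge t\}$ in the second.

*Cost of finding $\tau$.* By (11), (25) and Lemma 1, $\|b\|_1\le2\|\hat y\|_1\le6\Delta/\sigma$. Up to a linear term, $F$ is a Moreau envelope. Its gradient has Lipschitz constant $1/\sigma$ and equals $s^*+\sigma e$ at $y^*+\sigma s^*$. Monotonicity of $\nabla F$ and (8) give

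$$\|v(\tau)\|_w\le\|b\,\nabla F(b(e+u))\|/\tau.$$

The numerator is bounded by a fixed polynomial in $m/\sigma$. Since $\bar\tau\ge\delta$, we have $\|v(2^j\bar\tau)\|_w\le1$ for some known $j=O(L)$. Bisection on $j$ thus finds an admissible $\tau$ with $O(\log2L)$ subproblems. Multiplying by the $O(N)$ iterations proves the theorem. □

For a linear or convex quadratic program with constraints $h(x)=0$ and $x\ge0$, the estimate that all bounds are active has one false positive for each nonzero of $x^*$. Theorem 2 therefore covers every such program with a sparse solution. The data matrices enter the bound only through $R/\gamma$.

## 4 A Lower Bound for Deterministic Methods

We now take $c(x)=-x$, with $n=m$ and no equality constraints. A method may solve subproblems (2) adaptively and do unlimited computation between them. Each answer reveals the minimizer $x$, the value $f(x)$ and the gradient $\nabla f(x)$. The notation of this section is independent of that of Section 2.

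We need a way to change one coordinate of a vector substantially while preserving a few linear equations. The following lemma is proved in Appendix A.

**Lemma 6** *Let $\mathcal G\subset\{1,\dots,m\}$, and let $E\subset\mathbb R^m$ be a subspace of dimension at most $d$, where $d\ge1$. There are weights $w_i\ge d/m$, $i\in\mathcal G$, with $\sum_iw_i\le2d$, and vectors $g^j\perp E$, $j\in\mathcal G$, supported on $\mathcal G$, such that*

$$\|g^j-e_j/w_j\|_\infty\le1,\qquad\|g^j-e_j/w_j\|^2\le m/d.$$

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $k$ be an integer with $1\le k\le m^{1/2}$. No deterministic method that solves fewer than $c_0(mk)^{1/3}$ subproblems returns $\mathcal A^*$ for all problems $\min\{f(x)\mid x\ge0\}$ such that*

*(i) $f$ is continuously differentiable, strictly convex and coercive, and is a positive definite quadratic near $x^*$;*

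*(ii) $10^{-5}m^{-3}\le x_i^*+\lambda_i^*\le1$ for all $i$; and*

*(iii) the estimate $\mathcal A=\{1,\dots,m\}$ has at most $k$ false positives.*

*The same is true if (iii) is replaced by the condition that $\mathcal A=\emptyset$ has at most $k$ false negatives.*

*Proof.* At least one subproblem is needed, since the class contains problems with different active sets. Suppose that a method solves $T$ subproblems, with $1\le T\le c_0(mk)^{1/3}$. Put

$$d=16T,\qquad\psi=\frac{mk}{40d^2},\qquad Z=2+\frac{120d}k,\qquad\nu=(50m)^{-2},\qquad\varepsilon=\frac\nu{40m}.$$

We have $kd\le16c_0m$ and $d^3\le(16c_0)^3mk$. For small $c_0$, it follows that

$$m/d\ge3000,\qquad\psi\ge102400\,d,\qquad kZ(Z+1)\le m/(1000d). \tag{26}$$

We will answer the subproblems in such a way that at least $m/4$ different sparse solutions remain possible at the end.

*Form of the answers.* We construct vectors $z^1,\dots,z^T$ and answer subproblem $t$ as though the objective were

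$$f_t(x)=\tfrac12\operatorname{dist}(x,K_t)^2+2\varepsilon\|x\|^2-\nu e^Tx,\qquad K_t=\{x\mid(z^\ell)^Tx\le0\ \text{ for }\ell\le t\}.$$

Write the answer as $x^t=u^t+v^t$, where $u^t$ is its projection onto $K_t$. Then $v^t$ is a nonnegative combination of $z^1,\dots,z^t$, and

$$(u^t)^Tv^t=0,\qquad\nabla f_t(x^t)=v^t+4\varepsilon x^t-\nu e.$$

For each $i$, the optimality conditions of (2) prescribe the value of a nonzero, nonnegative combination of $x_i$ and $\partial f_t/\partial x_i$. They can therefore be written as

$$u^t+Wv^t=r, \tag{27}$$

where the vectors $W>0$ and $r$ depend only on the subproblem, and not on $z^t$.

We maintain a vector $s$ and an index set $\mathcal G$, initially $e$ and $\{1,\dots,m\}$, such that

$$|\mathcal G|\ge5m/8,\qquad s_i\in[1/2,3/2]\ \ (i\in\mathcal G),\qquad s^Tu^\ell\le0\ \text{ for all earlier answers}. \tag{28}$$

*Construction of $z^t$.* Apply Lemma 6 to the span $E$ of $r$, $Ws$, $s-e$, and the vectors $u^\ell$ and $Wz^\ell$ for $\ell<t$. Among the indices with $w_i\le1/4$, let $l$ maximize $\|g^i\|_W$, and call the maximum $\Theta$. For these indices, $g_i^i\ge3/(4w_i)$, and hence

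$$W_i\le(16/9)\Theta^2w_i^2. \tag{29}$$

Fewer than $m/4$ indices have $w_i>8d/m$. Choose $j=j_t\in\mathcal G\setminus\{l\}$ with $w_j\le8d/m$, so that $g^j_j\ge m/(16d)$. Define

$$2p=g^l/8-\vartheta g^j,$$

where $\vartheta$ is chosen to make $s_j+2p_j=1/8$. Then $0\le\vartheta\le26d/m\le1/40$. Consequently $\|p\|_W\ge\Theta/20$, and

$$|2p_i|\le1/4\ \ (i\ne l,j),\qquad0\le2p_l\le m/(8d)+1/4. \tag{30}$$

Let $\mathcal J=\{i\in\mathcal G\setminus\{l,j\}\mid w_i\le1/\psi\}$. Consider the polytope of vectors $\zeta$ with $\zeta_i=1$ outside $\mathcal J$ and

$$0\le\zeta_i\le\frac1{\psi w_i}\ \ (i\in\mathcal J),\qquad\zeta-e\perp E,\qquad\sum_{i\in\mathcal J}w_i(\zeta_i-1)=0.$$

This polytope contains $e$. Let $\zeta$ be one of its vertices. By (29) and (26),

$$\|3(\zeta-e)\|_W^2\le16\Theta^2\sum_{i\in\mathcal J}w_i^2(\zeta_i^2+1)\le64\Theta^2d/\psi\le(\Theta/40)^2.$$

Set

$$q=3(\zeta-e)-g^j/40,\qquad z^t=s+p+q,\qquad s'=s+2p.$$

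Then $p,q\perp E$ and $\|q\|_W\le\|p\|_W$. We replace $s$ by $s'$. We remove from $\mathcal G$ the indices $l$ and $j$, and every $i$ with $s_i'\notin[1/2,3/2]$. Components of $s$ outside $\mathcal G$ are not changed at later steps.

*Verification of (28).* For $\ell<t$, we have $(s')^Tu^\ell=(z^t)^Tu^\ell=s^Tu^\ell\le0$. For the new answer, $s'=z^t+(p-q)$ and $(z^t)^Tu^t\le0$. By (27),

$$(p-q)^Tu^t=-\langle p-q,v^t\rangle_W\le0,$$

because $\langle p-q,z^\ell\rangle_W=0$ for $\ell<t$, while $\langle p-q,z^t\rangle_W=\|p\|_W^2-\|q\|_W^2\ge0$. Thus $(s')^Tu^t\le0$.

To bound the size of $\mathcal G$, consider $\Pi=\sum_{i\in\mathcal G}(s_i-1)^2$. The relation $p\perp s-e$, Lemma 6 and (30) give

$$\sum_{i\in\mathcal G\setminus\{l,j\}}(s_i'-1)^2\le\Pi+|2p_l|+|2p_j|+\frac m{16d}\le\Pi+\frac md.$$

Each further index that is removed reduces this sum by more than $1/4$. Over all steps, at most $2T+4Tm/d\le3m/8$ indices are removed. This proves (28).

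We have also shown that every $u^t$ lies in $K_T$. It is therefore the projection of $x^t$ onto $K_T$, so $f_T$ and $f_t$ have the same value and gradient at $x^t$.

*Sparse vectors in $K_T$.* Call an index of the current set $\mathcal G$ *touched* at step $t$ unless it lies in $\mathcal J$ and has $\zeta_i=0$. At most $2d\psi+2$ indices of $\mathcal G$ lie outside $\mathcal J$. Within $\mathcal J$, at most $2d\psi$ components of $\zeta$ are at their upper bounds. Because $\zeta$ is a vertex, at most $d+1$ lie strictly between their bounds. The total number of touches is thus at most $5d\psi T\le mk/8$.

For $i\in\mathcal G\setminus\{l,j\}$, we have $s_i+p_i-g^j_i/40\le2$. It follows that

$$z_i^t\le Z\ \ (i\in\mathcal G\setminus\{l,j\}),\qquad z_i^t\le-1\ \ (i\text{ not touched}),\qquad z^t_{j_t}\le-\frac m{1000d}. \tag{31}$$

In particular, $z^t_{j_\ell}\le Z$ for $\ell>t$. For $\ell<t$, we have $z^t_{j_\ell}=1/8$.

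After step $T$, apply Lemma 6 to the span of $u^1,\dots,u^T$. At least $5m/8-m/4-m/8=m/4$ indices $i\in\mathcal G$ have weight at most $8d/m$ and were touched fewer than $k$ times. Fix such an index $i$, and define

$$x^*=e_i+\frac1{kZ}\sum_{t:\ i\text{ touched at step }t}e_{j_t}.$$

This vector has at most $k$ nonzeros, and $1\le e^Tx^*\le2$. If $i$ was not touched at step $t$, then (31) gives $(z^t)^Tx^*\le-1+1=0$. If it was, then (31) and (26) give

$$(z^t)^Tx^*\le Z+1-\frac m{1000\,dkZ}\le0.$$

Hence $x^*\in K_T$.

Let $\tilde s=s-\vartheta g^i$, where $\vartheta\in[0,1/40]$ is chosen to make $\tilde s_i=1/8$. By (28) and (30), we have $\tilde s\ge e/8$, with equality on the support of $x^*$. We also have $\|\tilde s\|_1\le3m$ and $\tilde s^Tu^t\le0$ for all $t$.

*The final objective.* Let $\chi$ be the indicator vector of the zero components of $x^*$. Define

$$\lambda^*=8\nu\tilde s-\nu e+\varepsilon\chi,\qquad Q(x)=(\lambda^*)^Tx+\tfrac\varepsilon2\|x-x^*\|^2-\nu/2.$$

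The vectors $x^*$ and $\lambda^*$ are nonnegative and complementary. They satisfy (ii), since $\varepsilon=10^{-5}m^{-3}$ and $kZ\le m$. Because $x^*\in K_T$,

$$Q(x^*)-f_T(x^*)\ge\nu/2-8\varepsilon\ge\nu/4.$$

At each answer, we have $\tilde s^Tx^t\le3m\|v^t\|$, and therefore

$$\begin{aligned}f_T(x^t)-Q(x^t)&\ge\Big(\tfrac12\|v^t\|^2-24\nu m\|v^t\|\Big)+\varepsilon\Big(\|x^t\|^2-m^{1/2}\|x^t\|\Big)-4\varepsilon+\nu/2\\&\ge\nu/2-288\nu^2m^2-\varepsilon m/4-4\varepsilon\ \ge\ \nu/4.\end{aligned}$$

Choose a continuously differentiable convex function $\varphi$ with $0\le\varphi'\le1$ and $\varphi(t)=\max(t,0)$ for $|t|\ge\nu/8$. Set

$$f=f_T+\varphi(Q-f_T).$$

The map $(a,b)\mapsto a+\varphi(b-a)$ is convex and nondecreasing in each argument, and it commutes with adding the same number to both arguments. Hence $f-\frac\varepsilon2\|\cdot\|^2$ is convex.

The function $f$ equals $Q$ near $x^*$. So $x^*$ is the solution, its multiplier is $\lambda^*$, and (i)–(iii) hold. It equals $f_T$ near every $x^t$, so the method receives exactly the answers constructed above.

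These answers do not depend on the choice of $i$. Different choices give different active sets, because $i$ is the only index of the final set $\mathcal G$ at which $x^*$ is positive. The method is therefore wrong for some choice of $i$.

*False negatives.* We answer with the conjugates $f_t^*$ and use $f^*$ as the final objective. Conjugation interchanges points and gradients, so the optimality conditions again reduce to (27). The values agree as well, since $f^*(\nabla f(x))=x^T\nabla f(x)-f(x)$. The function $f^*$ satisfies (i). Its minimizer on the orthant is $\lambda^*$, with multiplier $x^*$, so at most $k$ constraints are active. □

For $k>m^{1/2}$, Theorem 3 applied with $\lfloor m^{1/2}\rfloor$ in place of $k$ gives the lower bound $\Omega(m^{1/2})$.

## 5 Conclusions

For linearly constrained convex programs with coercive objectives, the deterministic cost of repairing a one-sided estimate with $k$ errors is $\min\{(mk)^{1/3},m^{1/2}\}$ equality constrained subproblems, up to logarithmic factors. The upper bound also holds for linear and convex quadratic programs. It requires neither nondegeneracy nor a starting point near the solution. Our constants are far too large for direct use, and we report no computational tests.

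Three questions remain open here. First, our reduction needs all errors to be of one kind, and we do not know whether the same bound holds when the two kinds are mixed. Second, the lower bound does not cover randomized methods, or methods that exploit a quadratic objective. Third, we have not treated nonlinear constraints, for which (2) need not be convex.

## A Proof of Lemma 6

Let $a_i^T$, $i\in\mathcal G$, be the rows of a matrix whose columns form a basis for the restriction of $E$ to the coordinates in $\mathcal G$. If this restriction is $\{0\}$, take $w_i=d/m$ and $g^j=e_j/w_j$. Otherwise, for $w>0$, define

$$A(w)=\sum_{i\in\mathcal G}\frac{a_ia_i^T}{w_i},\qquad\Psi_i(w)=\max\Big\{\frac dm,\ \big(a_i^TA(w)^{-1}a_i\big)^{1/2}\Big\}.$$

If $w\le tw'$ with $t\ge1$, then $\Psi(w)\le t^{1/2}\Psi(w')$. Hence $\Psi$ is a contraction in the complete metric $\|\log w-\log w'\|_\infty$, as in [5]. Let $w$ be its fixed point, and write $A=A(w)$. Then

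$$\sum_iw_i\le d+\sum_i\frac{a_i^TA^{-1}a_i}{w_i}\le2d,$$

because the last sum equals the order of $A$.

Define $b^j_i=a_i^TA^{-1}a_j/(w_iw_j)$ for $i\in\mathcal G$, and $b^j_i=0$ otherwise. Put $g^j=e_j/w_j-b^j$. Since $\sum_ib^j_ia_i=a_j/w_j$, we have $g^j\perp E$. The Cauchy–Schwarz inequality gives $|b^j_i|\le1$. Finally,

$$\frac dm\|b^j\|^2\le\sum_iw_i(b^j_i)^2=\frac{a_j^TA^{-1}a_j}{w_j^2}\le1.\qquad\square$$
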